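\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\T}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ahat}{\widehat{\mathcal{A}}}

\title{Sharp sampling thresholds for sequential Tucker decomposition
via approximate matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Che, Wei and Yan accelerate the sequentially truncated higher-order singular value decomposition (ST-HOSVD) by computing each factor matrix from a uniformly sampled fraction $\alpha$ of the fibers of the partially compressed tensor. This paper studies how small $\alpha$ can be for tensors of order $N\geq3$ that are close to an incoherent tensor of multilinear rank $\{\mu,\dots,\mu\}$. The answer depends on the orthonormal bases in which the compressed modes are stored. With the singular vector bases of the original algorithm, for fixed $N$ and large $\mu$, a bound relative to the optimal error needs order $\mu^{N-1}\log\mu$ draws in the last step. This exceeds the number of fibers. A random rotation of each basis lowers the number of draws to $\mu^{1+o(1)}$ for fixed $N$, and to $b_\mu^{N+o(N)}$ for fixed $\mu$, with an explicit constant $1<b_\mu<2.08$. Our main result is that no choice of bases improves $b_\mu$, even if it is made with complete knowledge of the tensor, provided that the last dimension is at least $\mu+2^\mu$. Below this threshold there are explicit tensors on which the algorithm has constant relative error, while the optimal relative error is exponentially small.
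\end{abstract}

\section{Introduction}

Tucker decomposition compresses a tensor $\T{A}\in\R^{I_1\times\dots\times I_N}$ by projecting each mode onto a subspace of low dimension. For large tensors, it is attractive to find these subspaces from a small random sample of the data.

We first fix the notation. Vectors, matrices and tensors are written as $\m{x}$, $\m{A}$ and $\T{A}$, and $\m{e}_k$ is a coordinate vector. The symbols $\otimes$ and $\circ$ stand for the Kronecker and outer products. We call $\m{Q}$ orthonormal when $\m{Q}^\top\m{Q}=\m{I}$. The singular values $\sigma_k(\m{A})$ are in decreasing order, and $\Delta_{\mu+1}(\m{A})^2=\sum_{k>\mu}\sigma_k(\m{A})^2$. We put $[\mu]=\{1,\dots,\mu\}$. Logarithms are natural, and arithmetic is exact.

The standard direct methods are the truncated HOSVD (T-HOSVD) \cite{hosvd} and ST-HOSVD \cite{sthosvd}. The second compresses each mode before it treats the next one. Both are within a factor $\sqrt N$ of the optimal error, and Fahrbach and Ghadiri \cite{fg} proved that this factor is tight. Randomized versions were analyzed by Minster {\it et al.} \cite{msk}.

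Che, Wei and Yan \cite{cwy} combined both methods with a power scheme and with the approximate matrix multiplication of \cite{dkm}. Their fastest method, \cite[Algorithm 5]{cwy}, is the sequential one. In each step it draws a fraction $\alpha$ of the available fibers uniformly, and $\alpha=0.2$ works well in their experiments. For uniform sampling, their bound on the squared error \cite[Corollary 7]{cwy} exceeds $\|\T{A}\|_F^2$, and they leave the choice of a good distribution open \cite[Remark 5]{cwy}.

Some assumption on the tensor is needed, because a uniform sample can miss a single large entry. The usual one is incoherence, which is known to suffice when the fibers are drawn from the original tensor \cite{chhn,ippab}. The sequential algorithm, however, draws fibers from a tensor that it has compressed itself. This raises the following problem.

\begin{problem}\label{pro1}
Suppose that $\T{A}=\T{L}+\T{E}$, where $\T{L}$ is incoherent and has multilinear rank at most $\{\mu,\dots,\mu\}$. How small can $\alpha$ be if the sampled ST-HOSVD must have an error bounded by a moderate multiple of $\|\T{E}\|_F$?
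\end{problem}

Without sampling, the basis used for a computed subspace has no effect on the approximation. With sampling, it decides how the norm of the compressed tensor is spread over its fibers. We therefore allow the bases to be chosen freely. With $\psi$ denoting the digamma function, let
\begin{equation}\label{eq:b}
b_\mu=\mu\exp\bigl(\psi(3/2)-\psi(\mu/2+1)\bigr).
\end{equation}
Then $b_2=e/2$, and $b_\mu$ tends from below to $2e^{\psi(3/2)}\approx2.074$. For $N\geq3$, $\mu\geq2$ and the processing order $\{1,\dots,N\}$, we prove the following results.
\begin{enumerate}
\item[(a)] With the bases of \cite{cwy}, for fixed $N$ and large $\mu$, a bound relative to the optimal error requires $\alpha$ of order $\log\mu$ (Theorem \ref{thm:singular}). The examples are incoherent but ill conditioned. They also defeat any distribution prescribed in advance for the last step, as long as it is likely to yield $\mu$ distinct fibers.
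\item[(b)] With randomly rotated bases, the last step needs only $\mu^{1+o(1)}$ fibers for fixed $N$, and $b_\mu^{N+o(N)}$ fibers for fixed $\mu$ (Theorem \ref{thm:random}).
\item[(c)] For fixed $\mu$, $1<b<b_\mu$, $I_N\geq\mu+2^\mu$ and large $N$, there is one tensor on which a last step with $b^N$ uniform fibers fails for \emph{every} choice of the first $N-1$ factor matrices (Theorem \ref{thm:all}). Hence, for incoherent factors and sufficiently large dimensions, the critical fraction is $\alpha=(b_\mu/\mu)^{N+o(N)}$ (Corollary \ref{cor:alpha}).
\item[(d)] For even $N$, an exponential lower bound with an unspecified base holds even when all entries of $\T{L}$ have the same magnitude and its unfoldings are incoherent. On the same input, the sampled T-HOSVD needs only $O(\mu\log(\mu N))$ fibers per mode (Corollary \ref{cor:sep}).
\end{enumerate}

We now compare these results with earlier work. Mixing the modes at random before sampling is a known technique \cite{bbk,jkw}, and sketches with independent Kronecker-structured columns are analyzed in \cite{bm,cemt}. There the sketch is independent of the subspace to be preserved. In (b) it is not, since each rotation influences all later factor matrices.

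The closest lower bound known to us is that of Meyer {\it et al.} \cite{msw}, who showed that well-conditioned Kronecker-structured queries need exponentially many measurements to find a hidden random rank-one tensor. Such examples cannot give (c). Once a rank-one tensor is known, suitable bases make all its entries equal. We need a tensor that remains concentrated in all bases, and to the same exponential order as a rank-one tensor in random bases. Complex tensors that can be flattened exactly were studied in \cite{kk}.

Three ideas are borrowed from other fields. The principle that a relative entropy determines a sample size is due to Chatterjee and Diaconis \cite{cd}. The mean entropy of a vector in a random basis is a classical quantity in quantum information \cite{jrw}. The entropy estimate in Lemma \ref{lem:block} is an elementary case of Holevo's bound \cite{holevo}.

Section \ref{sec:pre} recalls the definitions. Section \ref{sec:alg} states the algorithm and gives a first example of failure. The theorems are proved in Section \ref{sec:theory} and evaluated for concrete parameters in Section \ref{sec:num}. Section \ref{sec:con} concludes the paper.

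\section{Preliminaries}\label{sec:pre}

A mode-$n$ fiber of $\T{A}$ is obtained by fixing all indices except the $n$th. These fibers are the columns of the unfolding $\m{A}_{(n)}$, and $\T{A}\times_n\m{M}$ is the tensor whose mode-$n$ unfolding is $\m{M}\m{A}_{(n)}$. Given orthonormal $\m{Q}_n\in\R^{I_n\times\mu}$, we write
\[
\m{P}_n=\m{Q}_n\m{Q}_n^\top,\qquad
\Ahat=\T{A}\times_1\m{P}_1\dots\times_N\m{P}_N .
\]
The map $\T{A}\mapsto\Ahat$ is a product of commuting orthogonal projections. Therefore
\begin{equation}\label{eq:modes}
\max_n\|(\m{I}-\m{P}_n)\m{A}_{(n)}\|_F^2\leq\|\T{A}-\Ahat\|_F^2
\leq\sum_{n=1}^N\|(\m{I}-\m{P}_n)\m{A}_{(n)}\|_F^2 .
\end{equation}

\subsection{Coherence: a review}

A nonzero tensor of multilinear rank at most $\{\mu,\dots,\mu\}$ has the form
\begin{equation}\label{eq:tucker}
\T{L}=\T{G}\times_1\m{U}_1\dots\times_N\m{U}_N,
\end{equation}
with orthonormal factors $\m{U}_n=[\m{u}_{n,1},\dots,\m{u}_{n,\mu}]$. For $j\in[\mu]^{N-1}$ we put $\T{U}_j=\m{u}_{1,j_1}\circ\dots\circ\m{u}_{N-1,j_{N-1}}$. If $\T{A}=\T{L}+\T{E}$, then the optimal error for $\T{A}$ is at most $\|\T{E}\|_F$.

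Let the columns of $\m{V}_n$ be an orthonormal basis of the row space of $\m{L}_{(n)}$. The squared row norms of $\m{V}_n$ are the leverage scores of the mode-$n$ fibers.

\begin{definition}
The tensor $\T{L}$ has \emph{factor coherence} at most $\nu$ if the squared row norms of every $\m{U}_n$ are at most $\nu\mu/I_n$. It has \emph{fiber coherence} at most $\nu$ if those of every $\m{V}_n$ are at most $\nu\mu/\prod_{m\neq n}I_m$.
\end{definition}

One parameter covers both notions. For $i=(i_{n+1},\dots,i_N)$, let $\ell_n(i)$ be the sum of the mode-$n$ leverage scores over $i_1,\dots,i_{n-1}$, and put
\[
\nu_n=\frac{I_{n+1}\cdots I_N}{\mu}\max_i\ell_n(i).
\]
Since $1\leq\sum_i\ell_n(i)\leq\mu$, we have $\nu_n\mu\geq1$ and $\nu_N\leq1$. Fiber coherence $\nu$ gives $\nu_n\leq\nu$. Factor coherence $\nu$ gives $\nu_n\leq(\nu\mu)^{N-n}$, because each column of $\m{V}_n$ lies in the range of $\bigotimes_{m\neq n}\m{U}_m$ and so contributes at most $\prod_{m>n}(\nu\mu/I_m)$ to $\ell_n(i)$.

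\section{Sampled ST-HOSVD with a choice of bases}\label{sec:alg}

\subsection{Framework of the algorithm}

Throughout, $N\geq3$, $\mu\geq2$, $K\geq2$, $q\geq1$ and $I_n\geq\mu+K$ are integers. In step $n$ there are $J_n=\mu^{n-1}I_{n+1}\cdots I_N$ fibers. We abbreviate $J=J_N=\mu^{N-1}$.

\begin{algo}\label{alg}
Given $\T{A}$ and sample sizes $T_1,\dots,T_N$, set $\T{B}_0=\T{A}$. For $n=1,\dots,N$:
\begin{enumerate}
\item Draw $T_n$ of the $J_n$ fiber indices independently and uniformly. Let $\m{S}_n$ have one column $\sqrt{J_n/T_n}\,\m{e}_j$ for each draw $j$, and put $\m{C}_n'=(\T{B}_{n-1})_{(n)}\m{S}_n$.
\item Compute $\m{C}_n=(\m{C}_n'\m{C}_n'^\top)^q\m{G}_n$ with a new standard Gaussian matrix $\m{G}_n\in\R^{I_n\times(\mu+K)}$.
\item Let $\widetilde{\m{Q}}_n$ hold the first $\mu$ left singular vectors of $\m{C}_n$, in order.
\item Choose an orthogonal $\m{O}_n\in\R^{\mu\times\mu}$. Put $\m{Q}_n=\widetilde{\m{Q}}_n\m{O}_n$ and $\T{B}_n=\T{B}_{n-1}\times_n\m{Q}_n^\top$.
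\end{enumerate}
\end{algo}

The choice $\m{O}_n=\m{I}$, which we call \emph{singular bases}, is \cite[Algorithm 5 and Remark 4]{cwy}. There $T_n=\lceil\alpha J_n\rceil$. We speak of \emph{random bases} when the $\m{O}_n$ are independent and Haar distributed. A rotation takes $O(I_n\mu^2)$ operations, which is no more than the order of the SVD of $\m{C}_n$. In general, $\m{O}_n$ may depend on $\T{A}$ and on everything computed so far. When a nonuniform distribution $\m{p}$ is used, the scale of a drawn column is $(T_np_j)^{-1/2}$.

If the last step draws fewer than $\mu$ distinct fibers, then the sample does not determine the range of $\m{Q}_N$. We denote the probability of this event by $\zeta$. For uniform sampling, since $\mu^2\leq J$,
\begin{equation}\label{eq:zeta}
\zeta\leq\binom{J}{\mu-1}\Bigl(\frac{\mu-1}{J}\Bigr)^{T_N}\leq J^{\mu-T_N/2}.
\end{equation}

\subsection{Compression creates coherence}

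Singular bases can move a large constant block into a single fiber, which the last step is then likely to miss.

\begin{proposition}\label{prop:first}
Let $I_N=2I_1\cdots I_{N-1}$, and let $\m{A}_{(N)}$ consist of a square block with all entries equal to $t$, placed above an identity matrix. Run Algorithm \ref{alg} with singular bases and $T_n\geq\alpha J_n$ for $n<N$. As $t\to\infty$, the optimal relative error tends to zero. However, for every $\varepsilon>0$,
\[
\liminf_{t\to\infty}\PP\bigl(\|\T{A}-\Ahat\|_F\geq(1-\varepsilon)\|\T{A}\|_F\bigr)
\geq(1-1/J)^{T_N}-(N-1)e^{-\alpha I_N/2}-\zeta .
\]
\end{proposition}

\begin{proof}
After rescaling $t$, we have $\T{A}=t\,\m{u}_1\circ\dots\circ\m{u}_{N-1}\circ\m{w}+\T{E}$. Here the $\m{u}_n$ are constant unit vectors, $\m{w}$ is the normalized indicator of the first half of the indices, and $\T{E}$ does not depend on $t$. This proves the first claim.

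Assume that each step $n<N$ draws a fiber whose compressed indices all equal $1$ and whose last index is in the first half. There are at least $I_N/2$ such fibers, so the assumption fails with probability at most $(N-1)e^{-\alpha I_N/2}$. Fix the samples and $\m{G}_1,\dots,\m{G}_{N-1}$. Almost surely $\m{u}_n^\top\m{G}_n\neq\m{0}$.

We claim that the first column of $\m{Q}_n$ is $\pm\m{u}_n+O(t^{-2})$ for $n<N$. Every fiber in step $n$ is either a multiple of $\m{u}_n$ or bounded. Thus $\m{C}_n'\m{C}_n'^\top=c_tt^2\m{u}_n\m{u}_n^\top+O(1)$, where $c_t$ is bounded away from zero by the claim for the earlier steps. Hence $\m{C}_n$ is proportional to $\m{u}_n\m{u}_n^\top\m{G}_n+O(t^{-2})$, and the claim follows. The other columns of $\m{Q}_n$ then have inner product $O(t^{-2})$ with $\m{u}_n$.

Suppose that the last step misses $(1,\dots,1)$ and draws at least $\mu$ distinct fibers. The rank-one term contributes $O(t^{-1})$ to $\m{C}_N'$. The compressed fibers of $\T{E}$ are orthonormal and orthogonal to $\m{w}$, so their contribution has the singular values of $\m{S}_N$. Consequently $\m{w}^\top\m{C}_N\to\m{0}$, while $\sigma_\mu(\m{C}_N')$ is bounded away from zero. Also $\sigma_\mu(\m{C}_N)\geq\sigma_\mu(\m{C}_N')^{2q}\sigma_\mu(\bm\Omega)$ for a standard Gaussian $\bm\Omega\in\R^{\mu\times(\mu+K)}$. Therefore
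\[
\|\m{Q}_N^\top\m{w}\|_2\leq\|\m{w}^\top\m{C}_N\|_2/\sigma_\mu(\m{C}_N)\to0
\]
in probability, and so $\|\Ahat\|_F/\|\T{A}\|_F\to0$ in probability.
\end{proof}

\section{Theoretical analysis}\label{sec:theory}

\subsection{Some necessary lemmas}

\begin{lemma}[\cite{tropp}]\label{lem:chernoff}
Let $\m{X}_1,\dots,\m{X}_T$ be independent positive semidefinite $r\times r$ matrices with $\|\m{X}_t\|_2\leq R$ and $\sum_t\E\m{X}_t=\m{I}$. Then $\sum_t\m{X}_t\succeq\frac12\m{I}$ with probability at least $1-re^{-1/(8R)}$.
\end{lemma}

The next lemma is a variant of the standard range finder argument \cite{hmt}. Put
\[
\Lambda=1+\frac{4e^2(\mu+K)^2}{K^2-1}.
\]

\begin{lemma}\label{lem:power}
Conditionally on $\m{C}_n'$, we have $\E\|(\m{I}-\m{P}_n)\m{C}_n'\|_F^2\leq\Lambda\,\Delta_{\mu+1}(\m{C}_n')^2$.
\end{lemma}

\begin{proof}
If $\m{C}_n'$ has rank at most $\mu$, then $\m{C}_n$ almost surely has the same range, and both sides vanish. Otherwise, split the singular values and left singular vectors of $\m{C}_n'$ after the first $\mu$. This gives
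\[
\m{C}_n=\m{W}_1\bm\Sigma_1^{2q}\bm\Omega_1+\m{W}_2\bm\Sigma_2^{2q}\bm\Omega_2,
\]
where $\bm\Omega_k=\m{W}_k^\top\m{G}_n$ are independent standard Gaussian matrices. The first term has rank $\mu$, so $\|(\m{I}-\m{P}_n)\m{C}_n\|_F\leq\|\bm\Sigma_2^{2q}\bm\Omega_2\|_F$. Hence
\[
\|(\m{I}-\m{P}_n)\m{W}_1\bm\Sigma_1^{2q}\|_F\leq2\|\bm\Sigma_2^{2q}\bm\Omega_2\|_F\|\bm\Omega_1^\dag\|_2 .
\]
Dividing by $\sigma_\mu(\m{C}_n')^{2q-1}$, we see that the same inequality holds with both exponents $2q$ replaced by $1$. By \cite{chen}, see also \cite[Proposition A.3]{hmt},
\[
\PP\bigl(\|\bm\Omega_1^\dag\|_2\geq xe\sqrt{\mu+K}/(K+1)\bigr)\leq x^{-(K+1)}\qquad(x\geq1).
\]
Integration gives $\E\|\bm\Omega_1^\dag\|_2^2\leq e^2(\mu+K)/(K^2-1)$. Since $\E\|\bm\Sigma_2\bm\Omega_2\|_F^2=(\mu+K)\|\bm\Sigma_2\|_F^2$, the result follows on adding $\|(\m{I}-\m{P}_n)\m{W}_2\bm\Sigma_2\|_F^2\leq\|\bm\Sigma_2\|_F^2$.
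\end{proof}

We call a family of orthogonal matrices \emph{asymptotically diagonal} if its off-diagonal entries tend to zero.

\begin{lemma}\label{lem:graded}
Let $\m{D}={\rm diag}(d_1,\dots,d_\mu)$ and a matrix $\m{H}$ with $\mu$ rows depend on $t\to\infty$. Suppose that $d_k>0$, $d_{k+1}/d_k\to0$ and $0<c\leq\sigma_\mu(\m{H})\leq\sigma_1(\m{H})\leq C$. Then $cd_k\leq\sigma_k(\m{D}\m{H})\leq Cd_k$ for large $t$, and the matrix $\m{W}$ of left singular vectors of $\m{D}\m{H}$ is asymptotically diagonal.
\end{lemma}

\begin{proof}
The first claim follows from $c^2\m{D}^2\preceq\m{D}\m{H}\m{H}^\top\m{D}\preceq C^2\m{D}^2$. Moreover, $\sigma_k(\m{D}\m{H})|w_{ik}|\leq\|\m{e}_i^\top\m{D}\m{H}\|_2\leq Cd_i$, so $w_{ik}\to0$ for $i>k$. Every limit point of $\m{W}$ is thus orthogonal and triangular, and hence diagonal.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $\bm\theta$ be uniform on the unit sphere of $\R^\mu$, and put $Y=\mu\theta_1^2$. Then $\E(Y\log Y)=\log b_\mu>0$, and $\E Y^{1+s}\leq b_\mu^se^{s^2/2}$ for all $s\geq0$.
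\end{lemma}

\begin{proof}
The variable $\theta_1^2$ has the beta distribution with parameters $1/2$ and $(\mu-1)/2$. Hence
\[
\varphi(s):=\log\E Y^{1+s}
=\log\frac{\mu^{1+s}\,\Gamma(3/2+s)\,\Gamma(\mu/2)}{\Gamma(1/2)\,\Gamma(\mu/2+1+s)} .
\]
We have $\varphi(0)=0$, $\varphi'(0)=\E(Y\log Y)=\log b_\mu$ and $\varphi''\leq\psi'(3/2)<1$. Positivity follows from Jensen's inequality.
\end{proof}

\subsection{Analyzing singular bases}

We next show that an input can force the last step to find $\mu-1$ fibers at prescribed positions.

\begin{theorem}\label{thm:singular}
Run Algorithm \ref{alg} with singular bases and $T_n\geq\alpha J_n$ for $n<N$. Let the last step use any distribution $\m{p}$ fixed in advance. Let $\m{U}_n\in\R^{I_n\times\mu}$ be any orthonormal matrices such that $\m{u}_{N,1}$ has entries $\pm I_N^{-1/2}$, and put $J'=J-2\mu+2$. For all $\rho\geq1$ and $\varepsilon>0$, there is $\T{A}=\T{L}+\T{E}$, with $\T{L}$ of the form \eqref{eq:tucker}, such that
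\[
\PP\bigl(\|\T{A}-\Ahat\|_F\leq\rho\|\T{E}\|_F\bigr)
\leq\bigl(1-(1-1/J')^{T_N}\bigr)^{\mu-1}+(N-1)\mu e^{-\alpha I_N/8}+\zeta+\varepsilon .
\]
If every $\m{U}_n$ has entries $\pm I_n^{-1/2}$, then $\T{L}$ has factor coherence $1$ and can be taken with fiber coherence at most $2$.
\end{theorem}

\begin{proof}
Among the $J-\mu$ nonconstant indices in $[\mu]^{N-1}$, let $j(2),\dots,j(\mu)$ be the $\mu-1$ least likely ones under $\m{p}$. Each has probability at most $1/J'$. Take a unit vector $\m{w}$ orthogonal to the columns of $\m{U}_N$, put $\beta=2(\rho+1)$, and define, for $t\geq\beta$,
\[
\T{L}=\sum_{k=1}^\mu t^{\mu+1-k}\,\T{U}_{(k,\dots,k)}\circ\m{u}_{N,1}
+\beta\sum_{k=2}^\mu\T{U}_{j(k)}\circ\m{u}_{N,k},
\qquad
\T{E}=\frac1{\sqrt J}\sum_j\T{U}_j\circ\m{w}.
\]
Then $\|\T{E}\|_F=1$. The first sum will determine the bases, and the second supplies the fibers to be found. We let $t\to\infty$. The rows of $\m{U}_n^\top\m{L}_{(n)}$, after normalization, tend to orthonormal Kronecker products of columns of the other factors. If these columns have entries of equal magnitude, the fiber coherence therefore tends to $1$. This proves the last assertion.

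\emph{The first $N-1$ steps.} For $n<N$, let $\m{H}_n\in\R^{\mu\times J_n}$ have as its $k$th row the vectorization of
\[
\underbrace{\m{e}_k\circ\dots\circ\m{e}_k}_{n-1}\circ\,
\m{u}_{n+1,k}\circ\dots\circ\m{u}_{N-1,k}\circ\m{u}_{N,1}.
\]
Since $N\geq3$, at least one of these vectors depends on $k$. Hence the rows are orthonormal, and the squared column norms are at most $1/I_N$. By Lemma \ref{lem:chernoff}, all the matrices $\m{H}_n\m{S}_n$ have rank $\mu$, except with probability $(N-1)\mu e^{-\alpha I_N/8}$. Fix samples with this property, and Gaussian matrices such that $\m{U}_n^\top\m{G}_n$ has rank $\mu$ for $n<N$.

We prove by induction on $n<N$ that $\m{Q}_n=\m{U}_n\m{R}_n$ for large $t$, with $\m{R}_n$ orthogonal and asymptotically diagonal. All mode-$n$ fibers lie in the range of $\m{U}_n$, so $\m{C}_n'=\m{U}_n\m{D}\m{H}$ with $\m{D}={\rm diag}(t^\mu,\dots,t)$. By the induction hypothesis, $\m{H}$ tends to $\m{H}_n\m{S}_n$ up to the signs of its rows. Lemma \ref{lem:graded} shows that the left singular matrix $\m{W}$ of $\m{D}\m{H}$ is asymptotically diagonal, and that the ratios of consecutive singular values tend to zero. With $\bm\Sigma$ holding these singular values,
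\[
\m{C}_n=\m{U}_n\m{W}\,\bm\Sigma^{2q}\,(\m{W}^\top\m{U}_n^\top\m{G}_n).
\]
The singular values of the last factor do not depend on $t$. A second application of Lemma \ref{lem:graded} completes the induction.

\emph{The last step.} It follows that the $j$th fiber of $\T{B}_{N-1}$ equals
\[
\m{U}_N\bm\Theta\m{z}_j+c_j\m{w},\qquad |c_j|\to J^{-1/2}.
\]
Here $\bm\Theta={\rm diag}\bigl((\sum_{k=1}^\mu t^{2k})^{1/2},\beta,\dots,\beta\bigr)$. The $\m{z}_j^\top$ are the rows of an orthonormal matrix whose columns tend, up to sign, to the coordinate vectors at $(1,\dots,1),j(2),\dots,j(\mu)$.

Fix a last sample that contains at least $\mu$ distinct fibers and misses some $j(k)$. Then $\m{u}_{N,k}^\top\m{C}_N'\to\m{0}$. The columns of $\m{C}_N'$ lie in the span of $\m{U}_N$ and $\m{w}$, so $\Delta_{\mu+1}(\m{C}_N')\to0$. By Lemma \ref{lem:power},
\begin{equation}\label{eq:fit}
\|(\m{I}-\m{P}_N)\m{C}_N'\|_F\to0\quad\text{in probability}.
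\end{equation}
The sample also contains an index $j$ outside $\{(1,\dots,1),j(2),\dots,j(\mu)\}$, and for this index $\m{z}_j\to\m{0}$.

Suppose that $\|\T{A}-\Ahat\|_F\leq\rho$. Then \eqref{eq:modes} gives $\|(\m{I}-\m{P}_N)\m{U}_N\bm\Theta\|_F\leq\rho+1$. Since $\m{P}_N$ has trace $\mu$,
\[
\|\m{P}_N\m{w}\|_2^2\leq\mu-\|\m{P}_N\m{U}_N\|_F^2
=\|(\m{I}-\m{P}_N)\m{U}_N\|_F^2\leq1/4 .
\]
The residual of the $j$th fiber is therefore at least $\frac{\sqrt3}{2}|c_j|-(\rho+1)\|\m{z}_j\|_2$, which has a positive limit. By \eqref{eq:fit}, the conditional probability that $\|\T{A}-\Ahat\|_F\leq\rho$ tends to zero.

Finally, multinomial counts are negatively associated \cite{jp}. Hence the probability that all $j(k)$ are drawn is at most the product of the individual probabilities, and thus at most $(1-(1-1/J')^{T_N})^{\mu-1}$. By dominated convergence, the theorem holds for large $t$.
\end{proof}

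\begin{remark}\label{rem:log}
Fix $N$, $\alpha_0>0$ and $0<c<1$, and use uniform sampling with $T_n=\lceil\alpha J_n\rceil$. If $\alpha_0\leq\alpha\leq c\log\mu$, then $(1-1/J')^{T_N}\geq\mu^{-c-o(1)}$ as $\mu\to\infty$. By \eqref{eq:zeta} and $I_N\geq\mu$, the first three terms of the bound tend to zero. So no finite approximation factor is guaranteed in this range.
\end{remark}

\subsection{Analyzing random bases}

\begin{theorem}\label{thm:random}
Let $\T{A}=\T{L}+\T{E}$, with $\T{L}$ as in \eqref{eq:tucker} and $\T{E}$ arbitrary. For $0<\delta<1/3$, put
\[
\lambda=\log(4\mu N^2/\delta),\qquad
\tau_n=b_\mu^{\,n-1}\exp\sqrt{2(n-1)\lambda}.
\]
Run Algorithm \ref{alg} with random bases and $T_n\geq40N\lambda\,\nu_n\mu\,\tau_n$ for each $n$. Then, with probability at least $1-3\delta$,
\begin{equation}\label{eq:upper}
\|\T{A}-\Ahat\|_F\leq\Bigl(1+\sqrt{8(\Lambda+1)N/\delta}\Bigr)\|\T{E}\|_F .
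\end{equation}
\end{theorem}

\begin{proof}
Put $\eta=1/(4N)$ and $\T{L}_n=\T{L}\times_1\m{Q}_1^\top\dots\times_n\m{Q}_n^\top$, and define $\T{E}_n$ likewise. Fix $n$ and write $\m{L}_{(n)}=\m{F}\m{V}_n^\top$. The mode-$n$ unfolding of $\T{L}_{n-1}$ is $\m{F}\m{Z}^\top$, where $\m{Z}$ is obtained by applying $\m{Q}_1^\top,\dots,\m{Q}_{n-1}^\top$ to the first $n-1$ indices of each column of $\m{V}_n$. In particular, $\m{Z}^\top\m{Z}\preceq\m{I}$. We first prove that, with probability at least $1-2\delta/N$,
\begin{equation}\label{eq:inj}
\m{Z}^\top\m{S}_n\m{S}_n^\top\m{Z}\succeq\tfrac12\m{Z}^\top\m{Z}-\eta\m{I}.
\end{equation}

Let $\m{z}_j^\top$ be the row of $\m{Z}$ with index $j=(j_1,\dots,j_{n-1},i)$. Put $\xi_j=\mu^{n-1}\|\m{z}_j\|_2^2/\ell_n(i)$, or $\xi_j=0$ if $\ell_n(i)=0$. Arrange the rows of $\m{V}_n$ with trailing index $i$ into a tensor $\T{V}_0$, so that $\|\T{V}_0\|_F^2=\ell_n(i)$, and set
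\[
\T{V}_m=\T{V}_{m-1}\times_m(\sqrt\mu\,\m{Q}_m\m{e}_{j_m})^\top\qquad(m<n).
\]
Condition on everything that precedes the draw of $\m{O}_m$. Then $\bm\theta=\m{O}_m\m{e}_{j_m}$ is uniform on the sphere, and $\|\T{V}_m\|_F^2=\mu\bm\theta^\top\m{M}\bm\theta$ for a fixed $\m{M}\succeq\m{0}$ of trace at most $\|\T{V}_{m-1}\|_F^2$. Diagonalizing $\m{M}$ and using Minkowski's inequality, we find that the conditional mean of $\|\T{V}_m\|_F^{2+2s}$ is at most $\|\T{V}_{m-1}\|_F^{2+2s}\,\E Y^{1+s}$. Since $\|\T{V}_{n-1}\|_F^2=\mu^{n-1}\|\m{z}_j\|_2^2$, Lemma \ref{lem:moment} gives
\[
\E\xi_j^{1+s}\leq(b_\mu^se^{s^2/2})^{n-1}.
\]

Call $j$ heavy if $\xi_j>\tau_n$, and light otherwise. For $n=1$ no index is heavy. For $n>1$, the choice $s=\sqrt{2\lambda/(n-1)}$ yields
\[
\E\sum_{j\text{ heavy}}\|\m{z}_j\|_2^2
\leq\sum_i\ell_n(i)\,\tau_n^{-s}(b_\mu^se^{s^2/2})^{n-1}
\leq\mu e^{-\lambda}=\eta\delta/N .
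\]
By Markov's inequality, $\m{H}=\sum_{j\text{ light}}\m{z}_j\m{z}_j^\top$ satisfies $\m{H}\succeq\m{Z}^\top\m{Z}-\eta\m{I}$, except with probability $\delta/N$.

Light rows satisfy $J_n\|\m{z}_j\|_2^2\leq\nu_n\mu\tau_n$. Conditionally on $\m{Z}$, apply Lemma \ref{lem:chernoff} to the matrices
\[
T_n^{-1}(\m{H}+\eta\m{I})^{-1/2}
\bigl(J_n\m{z}_j\m{z}_j^\top1_{\{j\text{ light}\}}+\eta\m{I}\bigr)(\m{H}+\eta\m{I})^{-1/2},
\]
one for each draw $j$. Their norms are at most $5N\nu_n\mu\tau_n/T_n\leq1/(8\lambda)$. Hence, except with probability $\mu e^{-\lambda}\leq\delta/N$, the left side of \eqref{eq:inj} is at least $\frac12(\m{H}-\eta\m{I})$. This proves \eqref{eq:inj}.

We now charge the term $\eta\m{I}$ to the loss of the earlier steps. Let $f_n=\|\T{L}\|_F^2-\|\T{L}_n\|_F^2$, which is nondecreasing with $f_0=0$, and let $\m{X}=(\m{I}-\m{P}_n)\m{F}$. Then $\|\m{X}\m{Z}^\top\|_F^2=f_n-f_{n-1}$, and
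\[
\|\m{X}\|_F^2-\|\m{X}\m{Z}^\top\|_F^2
={\rm tr}\bigl(\m{X}^\top\m{X}(\m{I}-\m{Z}^\top\m{Z})\bigr)
\leq{\rm tr}\bigl(\m{F}^\top\m{F}(\m{I}-\m{Z}^\top\m{Z})\bigr)=f_{n-1}.
\]
Thus $\|\m{X}\|_F^2\leq f_n\leq f_N$, and \eqref{eq:inj} gives
\[
g_n:=\|\m{X}\m{Z}^\top\m{S}_n\|_F^2\geq\tfrac12(f_n-f_{n-1})-\eta f_N .
\]
If \eqref{eq:inj} holds for all $n$, summation gives $f_N\leq4\sum_ng_n$.

Let $\m{E}'=(\T{E}_{n-1})_{(n)}\m{S}_n$. Then $\m{C}_n'=\m{F}\m{Z}^\top\m{S}_n+\m{E}'$, so $\Delta_{\mu+1}(\m{C}_n')\leq\|\m{E}'\|_F$. Also $\E\|\m{E}'\|_F^2\leq\|\T{E}\|_F^2$. By Lemma \ref{lem:power},
\[
\E g_n\leq2\E\|(\m{I}-\m{P}_n)\m{C}_n'\|_F^2+2\E\|\m{E}'\|_F^2\leq2(\Lambda+1)\|\T{E}\|_F^2 .
\]
Markov's inequality for $\sum_ng_n$ and the bound $\|\T{A}-\Ahat\|_F\leq\sqrt{f_N}+\|\T{E}\|_F$ complete the proof.
\end{proof}

\begin{remark}\label{rem:other}
The same argument proves \eqref{eq:upper}, with the same probability, in two simpler cases.
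\begin{enumerate}
\item[(a)] With any bases, $T_n\geq8J_n\log(\mu N/\delta)$ suffices. An orthonormal basis of the range of $\m{Z}$ has row norms at most $1$, so Lemma \ref{lem:chernoff} gives \eqref{eq:inj} directly. The order $\log\mu$ in Remark \ref{rem:log} is therefore sharp.
\item[(b)] The sampled T-HOSVD \cite[Algorithm 3]{cwy} draws all fibers from $\T{A}$ itself. If $\T{L}$ has fiber coherence at most $\nu$, then $T_n\geq8\nu\mu\log(\mu N/\delta)$ suffices. Here $\m{Z}=\m{V}_n$, Lemma \ref{lem:chernoff} gives $\|(\m{I}-\m{P}_n)\m{L}_{(n)}\|_F^2\leq2g_n$, and \eqref{eq:modes} gives $f_N\leq2\sum_ng_n$.
\end{enumerate}
\end{remark}

\subsection{Analyzing arbitrary bases}

We now let the first $N-1$ factor matrices be completely arbitrary.

\begin{definition}\label{def:hard}
A tensor $\T{A}=\T{L}+\T{E}$, with $\T{L}$ as in \eqref{eq:tucker}, is \emph{$(b,c)$-hard} if $\|\T{L}\|_F=1$, $\|\T{E}\|_F\leq e^{-cN}$, and the following holds. For all orthonormal $\m{Q}_n\in\R^{I_n\times\mu}$ $(n<N)$, all $q$ and $K$, and all $T_N\leq b^N$, step $N$ of Algorithm \ref{alg} gives
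\[
\PP\bigl(\|\T{A}-\Ahat\|_F\geq c\bigr)\geq1-e^{-cN}.
\]
\end{definition}

By conditioning, this covers every random or data-dependent choice made before the last sample is drawn.

Our hard tensors are outer products of copies of one block. For a tensor $\T{Y}\in\R^{\mu\times\dots\times\mu}$ of order $d$ and norm $1$, define
\[
D(\T{Y})=\sum_jy_j^2\log(\mu^dy_j^2),\qquad
D_*(\T{Y})=\min D(\T{Y}\times_1\m{R}_1\dots\times_d\m{R}_d),
\]
where the minimum is over orthogonal $\mu\times\mu$ matrices. Thus $D$ is the relative entropy of the squared entries with respect to the uniform distribution. It vanishes exactly when all entries have the same magnitude. We call $\T{Y}$ a \emph{block} if, in addition, all its unfoldings have rank $\mu$.

\begin{lemma}\label{lem:block}
For $m\geq1$, let $r=\binom{m+\mu-1}{m}$ and $h=\lceil\log_\mu r\rceil$. There is a block $\T{X}$ of order $m+h$ with $D_*(\T{X})\geq m\log b_\mu-\log r$.
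\end{lemma}

\begin{proof}
Let $\bm\theta$ be uniform on the unit sphere of $\R^\mu$. The matrix $\m{M}=\E(\bm\theta\bm\theta^\top)^{\otimes m}$ has trace $1$. Its range is the space of symmetric tensors of order $m$, which has dimension $r\geq\mu$. Write $\m{M}=\sum_{a=1}^r\omega_a\bm\phi_a\bm\phi_a^\top$, with $\omega_a>0$ and orthonormal $\bm\phi_a$. Choose distinct labels $k(a)\in[\mu]^h$ that include all $\mu$ constant tuples. Viewing $\bm\phi_a$ as a tensor of order $m$, put
\[
\T{X}=\sum_{a=1}^r\sqrt{\omega_a}\;\bm\phi_a\circ\m{e}_{k(a)_1}\circ\dots\circ\m{e}_{k(a)_h}.
\]
Then $\|\T{X}\|_F=1$. For $n\leq m$ we have $\m{X}_{(n)}\m{X}_{(n)}^\top=\E\bm\theta\bm\theta^\top=\m{I}/\mu$. For $n>m$ this matrix is diagonal with positive diagonal entries. So $\T{X}$ is a block.

Let $\T{Y}$ arise from $\T{X}$ by orthogonal matrices $\m{R}_n$. For $j\in[\mu]^m$, put $\m{o}_j=\bigotimes_{n\leq m}\m{R}_n^\top\m{e}_{j_n}$. Summing the squared entries of $\T{Y}$ over the last $h$ indices gives the distribution
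\[
\bar p(j)=\m{o}_j^\top\m{M}\m{o}_j=\E\,p_{\bm\theta}(j),\qquad
p_{\bm\theta}(j)=\langle\m{o}_j,\bm\theta^{\otimes m}\rangle^2
=\prod_{n\leq m}(\m{R}_n\bm\theta)_{j_n}^2 .
\]
Let $H$ denote the Shannon entropy. The last $h$ indices have entropy at most $h\log\mu$, so
\[
D(\T{Y})\geq m\log\mu-H(\bar p).
\]
Each $p_{\bm\theta}$ is a product distribution, and each $\m{R}_n\bm\theta$ is uniform on the sphere. By Lemma \ref{lem:moment},
\[
\E H(p_{\bm\theta})=m(\log\mu-\log b_\mu).
\]

Let $\bm\Pi$ be the orthogonal projection onto the symmetric tensors. The $\m{o}_j$ form an orthonormal basis, so $\pi(j)=\|\bm\Pi\m{o}_j\|_2^2/r$ is a probability distribution. Since $\bm\theta^{\otimes m}$ is symmetric, the Cauchy--Schwarz inequality gives $p_{\bm\theta}(j)\leq r\pi(j)$. By Gibbs' inequality,
\[
H(\bar p)\leq-\sum_j\bar p(j)\log\pi(j)
=-\E\sum_jp_{\bm\theta}(j)\log\pi(j)\leq\E H(p_{\bm\theta})+\log r .
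\]
Combining the last three displays proves the lemma.
\end{proof}

\begin{lemma}\label{lem:frac}
Let $\T{X}$ be a block of order $d$, and let $0<a<D_*(\T{X})$. There is $s\in(0,1/2]$ with the following property. For all $\m{R}_n\in\R^{\mu\times\mu}$ with $\|\m{R}_n\|_2\leq1$, the tensor $\T{Y}=\T{X}\times_1\m{R}_1\dots\times_d\m{R}_d$ satisfies
\[
\mu^{-d}\sum_j(\mu^dy_j^2)^{1-s}\leq e^{-sa}.
\]
\end{lemma}

\begin{proof}
Since $2-2s\geq1$, the left side is convex in each $\m{R}_n$. Every matrix of spectral norm at most $1$ is a convex combination of orthogonal matrices, so we may assume that all $\m{R}_n$ are orthogonal. By Taylor's theorem in $s$, there is $C=C(\mu,d)$ such that
\[
x^{1-s}\leq x-sx\log x+Cs^2\qquad(0\leq x\leq\mu^d,\ 0\leq s\leq1/2).
\]
The left side is therefore at most $1-sD_*(\T{X})+Cs^2$. For small $s$, this is at most $1-sa\leq e^{-sa}$.
\end{proof}

We also need an error term that is visible in every basis. Let $\bm\Gamma_1,\dots,\bm\Gamma_\mu$ be the Jordan--Wigner matrices of order $2^\mu$,
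\[
\bm\Gamma_k=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(k-1)}\otimes
\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\m{I}_2^{\otimes(\mu-k)},
\]
and put $\bm\Gamma(\m{x})=\sum_kx_k\bm\Gamma_k$. These matrices are symmetric, anticommute, and have square $\m{I}$. Hence
\begin{equation}\label{eq:clifford}
\|\bm\Gamma(\m{x})\m{y}\|_2=\|\m{x}\|_2\|\m{y}\|_2\quad\text{for all }\m{x},\m{y}.
\end{equation}

\begin{proposition}\label{prop:hard}
Let $\T{X}$ be a block of order $d$, and suppose that $0<d\log b<D_*(\T{X})$. Put $k=\lfloor(N-2)/d\rfloor$ and
\[
\T{G}=\underbrace{\T{X}\circ\dots\circ\T{X}}_{k}\circ\,\T{D},\qquad
\T{D}=\mu^{-1/2}\sum_{i=1}^\mu\underbrace{\m{e}_i\circ\dots\circ\m{e}_i}_{N-dk}.
\]
There are $c>0$ and $N_0$, depending only on $\T{X}$ and $b$, such that the following holds for $N\geq N_0$ and $I_N\geq\mu+2^\mu$. If $\T{L}$ has core $\T{G}$ and any orthonormal factors $\m{U}_n$, then $\T{L}+\T{E}$ is $(b,c)$-hard for some $\T{E}$.
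\end{proposition}

\begin{proof}
Choose $a$ with $d\log b<a<D_*(\T{X})$, take $s$ from Lemma \ref{lem:frac}, and put $\gamma=s(a/d-\log b)/8$. Choose an orthonormal $\m{W}\in\R^{I_N\times2^\mu}$ with $\m{U}_N^\top\m{W}=\m{0}$, and let
\[
\T{E}=\frac{e^{-\gamma N}}{\sqrt J}\sum_{j\in[\mu]^{N-1}}
\T{U}_j\circ(\m{W}\bm\Gamma_{j_1}\cdots\bm\Gamma_{j_{N-1}}\m{e}_1).
\]
Then $\|\T{L}\|_F=1$ and $\|\T{E}\|_F=e^{-\gamma N}$. Each unfolding of $\T{G}$ has the singular values of an unfolding of $\T{X}$ or of $\T{D}$. They are therefore bounded below by some $\sigma_0>0$ that depends only on $\T{X}$. By \eqref{eq:modes}, for each $n$,
\begin{equation}\label{eq:loss}
\|\T{A}-\Ahat\|_F\geq\sigma_0\|(\m{I}-\m{P}_n)\m{U}_n\|_F-e^{-\gamma N}.
\end{equation}

Fix $\m{Q}_1,\dots,\m{Q}_{N-1}$, and put $\m{R}_n=\m{Q}_n^\top\m{U}_n$. If $\sigma_\mu(\m{R}_n)<e^{-\gamma}$ for some $n<N$, then $\|(\m{I}-\m{P}_n)\m{U}_n\|_F^2\geq1-e^{-2\gamma}$, and \eqref{eq:loss} already gives the conclusion. We may thus assume that all singular values of all $\m{R}_n$ lie in $[e^{-\gamma},1]$.

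\emph{The sample sees $\T{E}$.} After compression, the $j$th fiber of $\T{E}$ is
\[
e^{-\gamma N}J^{-1/2}\,\m{W}\,\bm\Gamma(\m{R}_1^\top\m{e}_{j_1})\cdots
\bm\Gamma(\m{R}_{N-1}^\top\m{e}_{j_{N-1}})\,\m{e}_1 .
\]
By \eqref{eq:clifford}, its norm is at least $e^{-2\gamma N}J^{-1/2}$. It is orthogonal to the fibers of $\T{L}$. Hence $\|\m{C}_N'\|_F\geq e^{-2\gamma N}$ for every sample.

\emph{The sample hardly sees $\T{L}$.} Let $\xi$ be $J$ times the squared norm of a uniformly drawn fiber of the compressed $\T{L}$. It is a product of independent variables. Of these, $k$ have the form $\mu^dy_j^2$ of Lemma \ref{lem:frac}. The remaining one comes from $\T{D}$ and has mean at most $1$. Thus $\E\xi^{1-s}\leq e^{-sak}$.

The quantity $\|\m{U}_N^\top\m{C}_N'\|_F^2$ is the average of $T_N$ copies of $\xi$. Since $x\mapsto x^{1-s}$ is subadditive, for large $N$ we have
\[
\E\|\m{U}_N^\top\m{C}_N'\|_F^{2(1-s)}\leq T_N^s\,\E\xi^{1-s}
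\leq(b^Ne^{-ak})^s\leq e^{-7\gamma N}.
\]
By Markov's inequality, with probability at least $1-e^{-\gamma N}$,
\begin{equation}\label{eq:hidden}
\|\m{U}_N^\top\m{C}_N'\|_F\leq e^{-3\gamma N}\leq e^{-\gamma N}\|\m{C}_N'\|_F .
\end{equation}

\emph{The last factor is wrong.} Fix a sample that satisfies \eqref{eq:hidden}. Let $\m{C}_N'=\widehat{\m{U}}\bm\Sigma\widehat{\m{V}}^\top$ be a compact SVD, of rank $r\leq\mu+2^\mu$. The matrix $\bm\Omega=\widehat{\m{U}}^\top\m{G}_N$ is standard Gaussian; let $\m{g}^\top$ be its first row. We have
\[
\m{C}_N=\m{C}_N'\widehat{\m{V}}\bm\Sigma^{2q-1}\bm\Omega,\qquad
\|\m{C}_N\|_2\geq\|\m{C}_N'\|_2^{2q}\|\m{g}\|_2 .
\]
The first left singular vector $\m{x}$ of $\m{C}_N$ therefore satisfies
\[
\|\m{U}_N^\top\m{x}\|_2\leq\frac{\|\m{U}_N^\top\m{C}_N\|_2}{\|\m{C}_N\|_2}
\leq\frac{\|\m{U}_N^\top\m{C}_N'\|_F}{\|\m{C}_N'\|_2}\,\frac{\|\bm\Omega\|_F}{\|\m{g}\|_2}
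\leq\sqrt r\,e^{-\gamma N}\frac{\|\bm\Omega\|_F}{\|\m{g}\|_2}.
\]
Since $\mu+K\geq4$,
\[
\E\frac{\|\bm\Omega\|_F^2}{\|\m{g}\|_2^2}=1+\frac{(r-1)(\mu+K)}{\mu+K-2}\leq2r .
\]
So $\|\m{U}_N^\top\m{x}\|_2^2\leq1/2$, except with probability $4r^2e^{-2\gamma N}$. As $\m{x}$ is a column of $\widetilde{\m{Q}}_N$, this gives
\[
\|(\m{I}-\m{P}_N)\m{U}_N\|_F^2=\mu-\|\m{U}_N^\top\widetilde{\m{Q}}_N\|_F^2\geq1/2 .
\]
By \eqref{eq:loss}, the proposition holds for sufficiently small $c$ and sufficiently large $N_0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:all}
For $\mu\geq2$ and $1<b<b_\mu$, there are $c>0$ and $N_0$ with the following property. For all $N\geq N_0$ and all orthonormal $\m{U}_n\in\R^{I_n\times\mu}$ with $I_N\geq\mu+2^\mu$, there is a $(b,c)$-hard tensor $\T{L}+\T{E}$ in which $\T{L}$ has the factors $\m{U}_n$.
\end{theorem}

\begin{proof}
In Lemma \ref{lem:block} we have $r\leq(m+1)^{\mu-1}$, so $(m\log b_\mu-\log r)/(m+h)\to\log b_\mu$ as $m\to\infty$. Fix $m$ for which this ratio exceeds $\log b$, and apply Proposition \ref{prop:hard}.
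\end{proof}

\begin{remark}\label{rem:rule}
The failure is not caused by the power scheme. Under \eqref{eq:hidden}, let $\m{Q}_N\in\R^{I_N\times\mu}$ be any orthonormal matrix with $\|\m{Q}_N^\top\m{C}_N'\|_F\geq\beta\|\m{C}_N'\|_F$. Splitting $\m{C}_N'$ along $\m{U}_N$ and $\m{W}$ gives $\|\m{Q}_N^\top\m{W}\|_2\geq\beta-e^{-\gamma N}$. Also
\[
\|(\m{I}-\m{P}_N)\m{U}_N\|_F^2=\mu-\|\m{Q}_N^\top\m{U}_N\|_F^2\geq\|\m{Q}_N^\top\m{W}\|_2^2 .
\]
By \eqref{eq:loss}, every rule that retains a fixed share $\beta>0$ of the sample has an error bounded away from zero. This includes the exact truncated SVD of $\m{C}_N'$.
\end{remark}

\subsection{The critical fraction and a comparison with T-HOSVD}

\begin{corollary}\label{cor:alpha}
Fix $\mu$, $K$, $\nu\geq1$ and $b>1$. Let all $I_n$ be multiples of $\mu$ that are at least $\max\{\nu\mu^2,\mu+2^\mu,\mu+K\}$. Use $T_n=\lceil\alpha J_n\rceil$ with $\alpha=(b/\mu)^N$. The following statements hold for all large $N$.
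\begin{enumerate}
\item[(a)] If $b>b_\mu$, then random bases give $\|\T{A}-\Ahat\|_F=O(\sqrt N)\|\T{E}\|_F$ with probability at least $0.9$, whenever $\T{L}$ has factor coherence at most $\nu$.
\item[(b)] If $b<b_\mu$, then there is a $(b,c)$-hard tensor in which $\T{L}$ has factor coherence $1$, with $c>0$ independent of $N$. On it, every choice of bases gives $\|\T{A}-\Ahat\|_F\geq ce^{cN}\|\T{E}\|_F$ with probability at least $1-e^{-cN}$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\nu_n\leq(\nu\mu)^{N-n}$ and $\nu\mu/I_m\leq1/\mu\leq b_\mu/\mu$. Hence the hypothesis of Theorem \ref{thm:random} holds as soon as
\begin{equation}\label{eq:alpha}
\alpha\geq40N\lambda\mu\,e^{\sqrt{2N\lambda}}\,(b_\mu/\mu)^{N-1}.
\end{equation}
With $\delta=1/30$, the right side is $(b_\mu/\mu)^Ne^{o(N)}$, which proves (a). For (b), note that $T_N=\lceil b^N/\mu\rceil\leq b^N$ for large $N$. Apply Theorem \ref{thm:all}, taking as the columns of $\m{U}_n$ the normalized indicators of $\mu$ groups of equal size.
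\end{proof}

For fixed $N$ and $I_n\geq\nu\mu^2$, condition \eqref{eq:alpha} allows $\alpha=\mu^{2-N+o(1)}$ as $\mu\to\infty$. Singular bases need $\alpha$ of order $\log\mu$ in the same regime.

\begin{corollary}\label{cor:sep}
For each $\mu\geq2$ there are $b>1$ and $c>0$ with the following property. For all large even $N$ and suitable dimensions, there is a $(b,c)$-hard tensor $\T{L}+\T{E}$ such that all entries of $\T{L}$ have the same magnitude and both its coherences are at most $2$. On this tensor, the sampled T-HOSVD satisfies \eqref{eq:upper} with probability at least $1-3\delta$, using $\lceil16\mu\log(\mu N/\delta)\rceil$ fibers per mode.
\end{corollary}

\begin{proof}
There are only finitely many $\mu\times\mu$ matrices with entries $\pm1/\mu$. Choose a rational probability vector $\m{p}$ with all $p_k\geq1/(2\mu)$ such that $\m{X}={\rm diag}(\sqrt{p_1},\dots,\sqrt{p_\mu})$ does not have the singular values of any of them. By compactness, $D_*(\m{X})>0$. So Proposition \ref{prop:hard} applies with $d=2$ and some $b>1$.

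For odd $n$, let $\m{U}_n$ consist of $\mu$ normalized columns of a Hadamard matrix. For even $n<N$, let its columns be the normalized indicators of groups of sizes $p_kI_n$. For $n=N$, use groups of equal size. Every factor then has squared row norms at most $2\mu/I_n$.

The tensor $\T{L}$ is an outer product of $N/2$ matrices, and the one on modes $n-1$ and $n$ has entries $\pm(I_{n-1}I_n)^{-1/2}$. The row space of each unfolding is the range of the factor of the paired mode, tensored with one vector whose entries have equal magnitude. So the fiber coherence is at most $2$, and Remark \ref{rem:other}(b) gives the last claim.
\end{proof}

\section{Numerical examples}\label{sec:num}

We report no experiments, but we evaluate the bounds for parameters used in \cite{cwy}. Take $N=3$, $\mu=10$, $K=10$, $q=1$ and $\alpha=0.2$, with singular bases and uniform sampling. The last step makes $20$ draws from $100$ fibers, and \eqref{eq:zeta} gives $\zeta<3\cdot10^{-9}$.

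For the tensor of Proposition \ref{prop:first} with large $t$, the relative error exceeds $0.99$ with probability greater than $0.81$.

For dimensions $600\times600\times600$, we may take columns of Paley's Hadamard matrix in Theorem \ref{thm:singular}. The first two terms of its bound are about $1.1\cdot10^{-6}$ and $6.1\cdot10^{-6}$. Thus, for every $\rho$, there is a tensor of this size with incoherent $\T{L}$ on which the algorithm comes within a factor $\rho$ of the optimal error with probability below $10^{-5}$.

The constants in Theorems \ref{thm:random} and \ref{thm:all} have not been optimized, and these theorems are not informative at such small sizes. Some values of the base \eqref{eq:b} are
\[
b_2\approx1.359,\quad b_3\approx1.540,\quad b_4\approx1.649,\quad
b_{10}\approx1.883,\quad b_{100}\approx2.054 .
\]

\section{Conclusions}\label{sec:con}

Sequential truncation can destroy the incoherence on which uniform sampling depends. With singular bases, sampling saves nothing in the last step in the worst case. A random rotation of each factor matrix restores a saving. For fixed rank and growing order, its exponential rate is optimal among all choices of orthonormal bases.

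These lower bounds concern the number of sampled fibers. They do not bound the running time of Tucker decomposition, since one can always read every fiber in the last step. They also leave aside sampling distributions computed from the compressed tensor, and rules for the last factor beyond those of Remark \ref{rem:rule}. Under the stronger assumption on the fibers, Theorem \ref{thm:random} and Corollary \ref{cor:sep} place the optimal base in $(1,b_\mu]$, but we have not determined it.

\begin{problem}
For fixed $\mu$, find the infimum of all $b$ such that some choice of bases in Algorithm \ref{alg}, with $b^N$ uniform fibers per step, achieves the error $O(\sqrt N)\|\T{E}\|_F$ with probability at least $0.9$ whenever $\T{L}$ has fiber coherence at most $2$.
\end{problem}

\end{document}
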